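# Point Identification in Inverse Reinforcement Learning of Bayesian Stopping Time Problems with an Unknown Observation Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the costs of an optimal Bayesian stopping agent can be recovered exactly by an inverse learner that does not know the agent's observation likelihood. Existing inverse reinforcement learning (IRL) methods for this setting return a set of costs, and it was open whether that set can be made to shrink to a point. For arbitrary finite state and action sets, we prove that stop actions and mean stopping times, recorded under varying priors, leave at most one free parameter in the normalized costs for each pair of stopping regions that share a facet. When there is no such pair, the costs are unique, and an active learner estimates them at rate $N^{-1/2}$ from $N$ trials. For sequential hypothesis testing with atomless likelihood ratios, stop actions alone suffice. They give the misclassification costs in closed form, and they determine the distribution of the unobserved stopping time. We give matching sample complexity bounds in this case, and show that stop actions alone do not suffice in general.

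## 1 Introduction

A Bayesian stopping agent buys noisy observations of a hidden state, one at a time, until it decides to act. It then pays a stopping cost that depends on its action and on the state. An optimal agent minimizes the expected sum of the two kinds of cost. Inverse reinforcement learning (IRL) asks for these costs, given the agent's behavior.

The difficulty is that the inverse learner rarely knows how the agent perceives the state. An agent may err seldom because errors are expensive, or because its observations are accurate. Pattanayak and Krishnamurthy (2023) gave an IRL method that avoids the observation likelihood altogether. It compares the agent's behavior across environments and returns all costs that satisfy a system of revealed preference inequalities. Their paper ends with two open questions, which are the subject of this one:

1. When does the set-valued estimate converge to a point?
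2. How should an active inverse learner influence the agent in order to estimate its costs efficiently?

### 1.1 Main results and context

The observation likelihood is unknown and nonparametric throughout.

**1. Point identification.** Theorem 1 treats arbitrary finite state and action sets. The inverse learner records stop actions and mean stopping times in one environment, under a dense sequence of priors. If no two stopping regions share a facet, the solution set of a linear feasibility problem shrinks to the true costs. Otherwise its limit has dimension at most the number of shared facets. Theorem 2 deduces convergence to a point in the original setting of one prior and many environments.

**2. Closed-form IRL for sequential hypothesis testing (SHT).** Theorem 3 uses no stopping times. It expresses the misclassification costs by an exact formula in the probabilities of the stop actions. The same probabilities determine the law of the log-likelihood ratio on the whole range that affects behavior.

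**3. Limits of stop actions.** Proposition 4 shows that stop actions at a single prior gain nothing from further environments. It also shows that one extra action can destroy the conclusion of Theorem 3.

**4. Sample complexity.** Theorem 5 gives an active IRL algorithm with error of order $N^{-1/2}$. For SHT, Theorem 6 shows that $\Theta(\varepsilon^{-2}\log(1/\eta))$ trials are necessary and sufficient for accuracy $\varepsilon$ with failure probability $\eta$.

| | Stop actions only | Stop actions and mean stopping times |
|---|---|---|
| One prior, many environments | Estimate never shrinks (Proposition 4) | Converges to a point (Theorem 2) |
| One environment, many priors | Closed form for SHT (Theorem 3); impossible in general (Proposition 4) | Converges to a point (Theorem 1) |

*Table 1: Identifiability of the stopping costs, under the assumptions of the results cited.*

### 1.2 Identifiability. Why vary the prior?

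In classical IRL the learner sees the agent's policy in every state. For a Bayesian agent, the role of the state is played by its belief, which is hidden at every time except time zero. Varying the prior is therefore the natural counterpart of observing a policy. It is also a mild intervention. The experimenter changes and announces the frequencies of the states, and need not know or alter the costs.

### 1.3 Context. Well-posedness of IRL

For a finite Markov decision process, many rewards give the same optimal policy, even when the dynamics are known (Ng and Russell, 2000). Bayesian stopping behaves differently. At each boundary point of the continuation region the agent is indifferent between stopping and continuing. This is a linear equation for the costs whose coefficients are observable. Our main task is to prove that these equations have full rank for every likelihood.

Related work is discussed in Appendix A. All proofs are in Appendices B–E.

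## 2 Identifying the costs of an optimal Bayesian stopping agent

### 2.1 Bayesian stopping agent

An agent is specified by:

- a state set $\mathcal X=\{1,\dots,n\}$, $n\ge2$, and a finite set $\mathcal A$ of stop actions;
- an observation likelihood $B=(B_x)_{x\in\mathcal X}$ on an arbitrary measurable space;
- stopping costs $s(x,a)$, with $s_a=(s(x,a))_{x\in\mathcal X}$.

**Protocol 1 (a trial with prior $\pi$).**

1. The state $x$ is drawn from $\pi$. The agent knows $\pi$, $B$ and $s$, but not $x$.
2. At each time $t=0,1,\dots$ the agent either stops with an action $a$ and pays $s(x,a)$, or pays $1$ and sees $y_{t+1}\sim B_x$. The observations are independent given $x$.

We write $\tau$ for the stopping time and $a_\tau$ for the stop action. The continue cost fixes the unit. Adding a function of $x$ to $s$ has no effect on behavior, so in the general problem we call $s$ *normalized* if $\sum_a s(x,a)=0$ for all $x$, and identify costs in this form.

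**(A1)** The measures $B_x$ are pairwise distinct and mutually absolutely continuous.

We use unnormalized beliefs $\pi\in\Omega=(0,\infty)^n$, with $|\pi|=\sum_x\pi_x$. Let $\ell_x>0$ be the density of $B_x$ with respect to $n^{-1}\sum_x B_x$. Let $\mathbb E$ denote expectation for i.i.d. observations from this reference measure, and $\mathbb E_x$ expectation in state $x$. With $\circ$ denoting the coordinatewise product, the belief at time $t$ is $\pi\circ\Lambda_t$, where $\Lambda_t=\ell(y_1)\circ\dots\circ\ell(y_t)$. Define

$$
Pf(\pi)=\mathbb E f(\pi\circ\Lambda_1),\qquad V(\pi)=\inf\sum_x\pi_x\,\mathbb E_x\{\tau+s(x,a_\tau)\},\tag{1}
$$

where the infimum is over all strategies. The following facts are classical (Arrow et al., 1949). The function $V$ is concave, positively homogeneous, and satisfies

$$
V(\pi)=\min\Big\{\min_a\langle s_a,\pi\rangle,\ |\pi|+PV(\pi)\Big\}.\tag{2}
$$

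The *stopping regions* $S_a=\{\pi\in\Omega:V(\pi)=\langle s_a,\pi\rangle\}$ are convex cones, closed in $\Omega$. It is optimal to stop when the belief first enters $S=\bigcup_aS_a$, and to take the first action whose region contains the belief. Our agent uses this rule. The *continuation region* is $D=\Omega\setminus S$.

**(A2)** The vectors $s_a$ are distinct, and every $S_a$ has nonempty interior.

Two stopping regions *share a facet* if their intersection has dimension $n-1$. Let $d$ be the number of pairs that do.

### 2.2 IRL with multiple priors. Main result

Let $p(a|x,\pi)$ be the probability of stop action $a$, and $T(x,\pi)$ the mean stopping time, in state $x$ under prior $\pi$. For priors $\pi^1,\dots,\pi^M$, the inverse learner knows

$$
\mathcal D_M=\{\pi^m,\ p(\cdot|\cdot,\pi^m),\ T(\cdot,\pi^m):m\le M\}.
$$

For candidate costs $s'$, the strategy used under $\pi^k$ would cost

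$$
J_k(\pi;s')=\sum_x\pi_x\Big(T(x,\pi^k)+\sum_ap(a|x,\pi^k)\,s'(x,a)\Big)
$$

if the state were drawn from $\pi$. The set-valued estimate $\mathcal F_M$ consists of the normalized $s'$ that satisfy the linear inequalities

$$
J_m(\pi^m;s')\le J_k(\pi^m;s')\qquad\text{for all }m,k\le M.\tag{3}
$$

It contains the costs of every optimal agent, with any likelihood, that generates $\mathcal D_M$.

**Theorem 1 (Point identification for Bayesian stopping).** *Assume (A1) and (A2), with $s$ normalized. Let $(\pi^m)$ be dense in the open probability simplex. Then:*

1. *Identifiability: The convex set $\bigcap_M\mathcal F_M$ contains $s$ and has dimension at most $d$.*
2. *Uniqueness: If $d=0$, this set is $\{s\}$.*
3. *Reconstruction: If $d=0$, then $\sup_{s'\in\mathcal F_M}\|s'-s\|\to0$ as $M\to\infty$.*

### 2.3 IRL in multiple environments. Convergence to a point

We now keep the prior $\pi^0\in\Omega$ and the likelihood fixed. Environment $m$ has unknown normalized costs $s^m$. The inverse learner knows the action probabilities $p_m(a|x)$ and the overall mean stopping time $C_m$ of an optimal agent in each environment. Let $\mathcal G_M$ be the set of normalized $s'$ such that

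$$
C_1+\sum_{x,a}\pi^0_x\,p_1(a|x)s'(x,a)\le C_m+\sum_{x,a}\pi^0_x\,p_m(a|x)s'(x,a),\qquad m\le M.\tag{4}
$$

**(A3)** In environment 1, (A2) holds, $d=0$ and $\pi^0\in D$. The posterior after one observation has full support in the simplex. The closure of $\{s^m\}$ contains a neighborhood of $s^1$ in the space of normalized costs.

**Theorem 2 (Convergence of the set-valued estimate).** *Under (A1) and (A3), $s^1\in\mathcal G_M$ for all $M$, and $\sup_{s'\in\mathcal G_M}\|s'-s^1\|\to0$.*

### 2.4 Discussion of Theorems 1 and 2

**(i) Relation to the existing test.** The NIAC\* inequalities of Pattanayak and Krishnamurthy (2023) imply (4). Under (A1) and (A3), their estimate for environment 1 therefore converges to a point.

**(ii) The policy determines the costs.** For a fixed likelihood, two agents with the same stopping regions generate the same data. If $d=0$, they have the same normalized costs.

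**(iii) The bound $d$ is attained.** Take two states and costs so small that the agent never observes. Then $d=|\mathcal A|-1$. Each difference between the cost vectors of neighboring actions can be multiplied by its own positive factor without violating (3).

### 2.5 Discussion of the assumptions

(A1) allows discrete, continuous and singular likelihoods, and imposes no moment condition. (A2) excludes actions that are almost never taken.

The condition $d=0$ says that the agent does not switch directly from one action to another across a facet. It is visible in the data, since $\pi\in S_a$ means that stopping at once with $a$ is optimal.

It holds whenever the stakes are high and each state has a unique best action. Indeed, replace $s$ by $cs$. Taking $\lceil\sqrt c\,\rceil$ observations shows that $V/c\to\sum_x\pi_x\min_as(x,a)$ uniformly on the simplex as $c\to\infty$. So, for large $c$, the region $S_a$ lies close to the face spanned by the states whose best action is $a$, and is empty if there are none. These faces are disjoint. After deleting the unused actions, (A2) holds and $d=0$.

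The support condition in (A3) holds for Gaussian observations with a common nonsingular covariance and affinely independent means.

### 2.6 Outline of proof of Theorem 1

Let $\delta$ be the difference of two cost matrices that explain the data. Let $H(\pi)$ be the expected value of $\delta(x,a_\tau)$ under the agent's policy. Then $H$ is linear on each stopping region and $H=PH$ on $D$. Such a function generally jumps at the boundary of $D$, and (3) rules out the jumps. The first step shows that a function without these jumps has a Lipschitz version.

The second step is a rigidity property. Along each coordinate line, the derivative of $H$ is orthogonal to the derivative of $H-PH$. So $P$ cannot reduce the $L^2$ norm of the derivative. On the other hand, repeated application of $P$ drives this norm to zero, at the rate of the Hellinger affinity between the states. Hence $H$ is linear and $\delta=0$.

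## 3 Example. IRL for sequential hypothesis testing from stop actions alone

### 3.1 Inverse SHT. Main assumptions

Label the states and actions by $0$ and $1$. A correct decision costs nothing, and an error in state $x$ costs $L_x>0$. Let $z=\log(\pi_1/\pi_0)$. Let $F_x$ be the law in state $x$ of the log-likelihood ratio $W=\log(dB_1/dB_0)(y)$. The agent continues while its log-odds lie in an interval $(\alpha,\beta)$.

**(A4)** The laws $F_x$ have no atoms, and $\alpha<\beta$.

The inverse learner knows only $u_x(z)$, the probability of action $1$ in state $x$ when the prior log-odds are $z$. The function $u_x$ is nondecreasing. It equals $0$ exactly for $z\le\alpha$, and $1$ exactly for $z\ge\beta$. So the data reveal the thresholds, and also

$$
q_x=u_x(\alpha+),\qquad r_x=1-u_x(\beta-),\qquad \Delta=e^\alpha q_1r_0-e^\beta q_0r_1 .
$$

Below, $du_x$ is the Stieltjes probability measure on $[\alpha,\beta]$, including its atoms $q_x$ and $r_x$ at the endpoints.

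### 3.2 Inverse SHT. Main result

**Theorem 3 (Closed-form IRL for SHT).** *Assume (A1) and (A4). Then:*

1. *Reconstruction of costs: $\Delta>0$ and*
$$
L_0=\frac{e^{\alpha+\beta}+\int e^{z}\,du_1(z)}{\Delta},\qquad L_1=\frac{1+e^{\alpha+\beta}\int e^{-z}\,du_0(z)}{\Delta}.\tag{5}
$$
2. *Identifiability of the likelihood: Let $w=\beta-\alpha$. Among agents satisfying (A1) and (A4), the pair $(u_0,u_1)$ determines the restriction of each $F_x$ to $[-w,w]$ and the masses of its two tails. It therefore determines the joint law of $(\tau,a_\tau)$ in each state and for every prior.*

*Remarks.*

1. Formula (5) is exact; it does not neglect overshoot. Suppose the thresholds are the beliefs $1/3$ and $2/3$, and between them the error probability is $1/6$ in either state. Then $\Delta=7/24$, both numerators are $7/4$, and $L_0=L_1=6$. This agrees with the indifference equation $6\cdot\frac13=1+6\cdot\frac16$ of an agent that takes a single observation.

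2. A step longer than $w$ ends the trial whatever its length. So part 2 recovers everything about the likelihood that affects behavior.

3. Some restriction on atoms is necessary. Replacing each observation by a blank with probability $1/2$, and doubling the costs, leaves $u_0$ and $u_1$ unchanged.

4. *Multi-state SHT.* Let $\mathcal A=\mathcal X$, $s(x,x)=0$, and $s(x,a)>0$ otherwise. Suppose that on priors supported on a pair $\{x,x'\}$ the agent only announces $x$ or $x'$, and that (A4) holds for this pair. Then (5) gives $s(x,x')$ and $s(x',x)$. Applied to all pairs, it gives the whole cost matrix. By Section 2.5, the conditions on the policy hold when the stakes are high.

### 3.3 What stop actions cannot identify

**Proposition 4.**

1. *One prior. Fix $\pi^0\in\Omega$ and action probabilities $p(a|x)$ such that each $p(a|\cdot)$ is either zero or strictly positive. For every likelihood satisfying (A1), there are stopping costs for which an optimal, possibly randomized, strategy generates $p$.*
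2. *Three actions. There are two agents with two states and three actions that have the same $p(a|x,\pi)$ for all $a,x,\pi$, but whose normalized costs are not proportional. Both satisfy (A1), (A2) and $d=0$, and both have atomless log-likelihood ratios.*

Under (A1), the data of every agent meet the condition in part 1. So any likelihood and costs that explain the stop actions in one environment can be extended to explain those in all other environments. Without stopping times or variation in the prior, more environments with unrestricted costs do not narrow the estimate.

## 4 Finite sample performance analysis of active IRL

The inverse learner now chooses the prior of each trial adaptively. It sees the state after the trial.

### 4.1 Active IRL algorithm. Main result

**Protocol 2 (a probe of size $m$).**

1. Draw a prior $\pi$ uniformly from the simplex and run one trial. If $\tau>0$, the probe is void. Otherwise let $a$ be the action taken.
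2. Choose a vertex of the simplex uniformly, and consider the chord of the simplex through that vertex and $\pi$. Call $\pi$ the inner point, and a uniformly chosen end of the chord the outer point.
3. Repeat $m$ times: run a trial at the midpoint of the two points. If the agent stops at once with action $a$, the midpoint replaces the inner point. Otherwise it replaces the outer point. The probe is void if the outer point is never replaced.
4. Run $2m$ trials at the final outer point $\hat\pi$. For a trial with state $x$ and action $b$, let $\xi=E_{xa}-E_{xb}$, where the $E_{xa}$ are matrix units. Return the averages $\bar\xi,\bar\tau$ over the first $m$ trials and the average $\bar\xi'$ over the last $m$.

Void probes return zeros. The learner runs $m$ independent probes, which take at most $N=m(3m+1)$ trials. It outputs the normalized solution $\hat s$ of the linear system

$$
\sum_{j=1}^m\bar\xi'_j\big(\langle\bar\xi_j,\hat s\rangle-\bar\tau_j\big)=0,\tag{6}
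$$

or $0$ if there is no unique normalized solution.

**Theorem 5 (Parametric rate with an unknown likelihood).** *Assume (A1), (A2) and $d=0$, with $s$ normalized. Then $\sqrt N\,\|\hat s-s\|$ is bounded in probability as $m\to\infty$.*

The algorithm neither estimates the likelihood nor solves a dynamic program. The exponent does not depend on the numbers of states and actions, although the constants depend on the agent.

### 4.2 Example. Sample complexity for inverse SHT

For SHT we obtain a uniform bound that uses no stopping times. Fix known constants $K\ge10$, $\kappa\ge2$ and $\gamma\in(0,1]$.

**(F1)** (A1) holds, $L_0,L_1\le K$ and $\beta-\alpha\ge1/K$. Every interval of length $h$ has $F_x$-measure at most $\kappa h^\gamma$.

**Theorem 6 (Sample complexity for inverse SHT).** *There are constants $c,C>0$, depending only on $K,\kappa,\gamma$, such that the following hold for $\varepsilon<c$ and $\eta<1/8$.*

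1. *With $C\varepsilon^{-2}\log(1/\eta)$ trials, a learner that sees only states and stop actions can estimate $L_0$ and $L_1$ within $\varepsilon$, with probability at least $1-\eta$, for every agent satisfying (F1).*
2. *No learner achieves this with fewer than $c\,\varepsilon^{-2}\log(1/\eta)$ trials, even if it also sees the stopping times and all of the agent's observations.*

Thus access to the agent's private observations would save at most a constant factor.

## 5 Discussion and extensions

An unknown observation likelihood does not prevent exact IRL for Bayesian stopping. Mean stopping times separate the costs from the likelihood for any finite state and action sets, provided that no two stopping regions share a facet. For hypothesis tests, stop actions alone do so.

Our results assume a constant continue cost. A known state-dependent cost $c(x)>0$ reduces to this case on replacing $\pi_x$ by $c(x)\pi_x$ and $s(x,a)$ by $s(x,a)/c(x)$. We do not treat time-dependent continue costs, a changing state, or a choice among sensors. Two further questions remain open. One is to make the constants in Theorem 5 explicit. The other is to characterize all problems in which stop actions alone identify the costs.

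## Appendix A. Context and perspective. Related works

*(a) Bayesian revealed preference.* The closest work is Pattanayak and Krishnamurthy (2023); see also Krishnamurthy (2025). Inequalities (3) and (4) follow their method, which builds on Caplin and Dean (2015). Our contribution there is uniqueness of the solution. Denti (2022) and Caplin et al. (2022) characterize information costs when payoffs are known, and the latter use variation in the prior. Morris and Strack (2019) and Li and Liu (2026) study the information costs that a given sampling technology induces.

*(b) Identifiability in IRL.* Non-identification goes back to Rust (1994) and Ng and Russell (2000); Rawat and Rust (2026) give a recent survey. Cao et al. (2021) and Rolland et al. (2022) obtain identification for fully observed, entropy-regularized agents in several environments. Amin et al. (2017) let the learner modify the task. Choi and Kim (2011) treat partial observation with a known likelihood.

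*(c) Sequential analysis.* For two states and a known likelihood, Wald and Wolfowitz (1948) construct costs that make given thresholds optimal. Fudenberg et al. (2020) identify a drift-diffusion model from choices and response time distributions. Dörpinghaus et al. (2018) test the optimality of a sequential decision maker.

*(d) Techniques.* Appendix C.1 uses the duality between absorbed and reflected random walks (Siegmund, 1976). The convolution argument in Appendix C.2 adapts the idea that two columns of the inverse of a Toeplitz matrix determine the matrix (Gohberg and Semencul, 1972); Sakhnovich (2012) develops this idea for Lévy processes on an interval. Kwaśnicki (2020) solves a different inverse problem for random walks. The two independent averages in (6) are the double sampling device of Baird (1995).

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Preliminaries

By (A1) and the Cauchy–Schwarz inequality,
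$$\rho=\max_{x\ne x'}\mathbb E\sqrt{\ell_x\ell_{x'}}<1 .$$
Let $K_s=\max s-\min s$. We run the agent from all priors on the same observations, and write $\tau(\pi)$ for its stopping time.

**Lemma 7.**

*(a) The cone $U_x=\{\pi\in\Omega:\pi_x\ge K_s\sum_{x'\ne x}\pi_{x'}\}$ is contained in $S$.*

*(b) For compact $Q\subset\Omega$ there is a stopping time $\tau_Q\ge\sup_{\pi\in Q}\tau(\pi)$ with $\mathbb E_x\tau_Q<\infty$ for all $x$.*

*(c) The function $p(a|x,\cdot)$ has one-sided limits along every line in $\Omega$, and is continuous at almost every point.*

*(d) For probability vectors $\pi,\pi'$, the second moment of $\tau$ under prior $\pi$ is at most $C$, and $|V(\pi)-V(\pi')|\le C\|\pi-\pi'\|_1^{1/2}$. Here $C$ depends only on $K_s$.*

*Proof.* (a) Continuing costs at least $|\pi|+\sum_{x'}\pi_{x'}\min_as(x',a)$. On $U_x$, a best action for state $x$ costs no more than this.

(b) Let $\tau_Q$ be the first $t$ at which $Q\circ\Lambda_t$ is contained in one of the cones $U_x$. There is $c_Q>0$ such that $\tau_Q\le t$ whenever $\Lambda_t(x')/\Lambda_t(x)\le c_Q$ for all $x'\ne x$. Markov's inequality for the square roots of these ratios gives $\mathbb P_x(\tau_Q>t)\le nc_Q^{-1/2}\rho^t$.

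(c) Let $Q$ be a compact neighborhood of $\pi$, and fix observations with $\tau_Q<\infty$. Let $\pi'\to\pi$ from one side along a line. By convexity, each of the finitely many statements $\pi'\circ\Lambda_t\in S_a$, $t\le\tau_Q$, is eventually always true or always false. So the stop action is eventually constant, and bounded convergence gives the limit.

Boundaries of convex sets are null. By Fubini's theorem, for almost every $\pi$ the beliefs $\pi\circ\Lambda_t$ almost surely avoid all the boundaries $\partial S_a$. The stop action is then almost surely constant near $\pi$, which gives continuity.

(d) Under every prior the mean of $\tau$ is at most $K_s$. Markov's inequality and the Markov property of the belief give $\mathbb P(\tau>2j\lceil K_s\rceil)\le2^{-j}$, which bounds the second moment.

Now truncate the optimal strategy for $\pi'$ at time $j$. Its cost under $\pi'$ rises by at most $K_s^2/j$. Its costs under $\pi$ and $\pi'$ differ by at most $(j+K_s)\|\pi-\pi'\|_1$. Take $j=\lceil\|\pi-\pi'\|_1^{-1/2}\rceil$ and use symmetry. ∎

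### B.2 Rigidity

**Lemma 8.** *Let $f:[0,\infty)^n\to\mathbb R$ be Lipschitz and positively homogeneous. Suppose $f$ is linear in a relative neighborhood of each unit vector $e_x$, and in a relative neighborhood of each point where $f\ne Pf$. Then $f$ is linear.*

*Proof.* We use only $\ell_x>0$, $\mathbb E\ell_x=1$ and $\rho<1$. The operator $P$ fixes linear functions, preserves Lipschitz functions, and acts separately on each face of the orthant.

We argue by induction on $n$; the case $n=1$ is homogeneity. By the induction hypothesis, $f$ is linear on $\{\pi_1=0\}$. Subtracting a linear function, we may assume that $f$ vanishes there and that $f(e_1)=0$.

Write $\pi=(t,q)$ with $q\in(0,\infty)^{n-1}$, and set
$$f_q(t)=f(t,q),\qquad \mathcal E(q)=\|f_q'\|_{L^2(0,\infty)}.$$
Near $e_1$ the function $f$ is linear, and its coefficient of $t$ is $f(e_1)=0$. By homogeneity, $f_q'(t)=0$ once $t$ exceeds a fixed multiple of $|q|$. Since $f$ is Lipschitz,

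$$
\mathcal E(q)\le C|q|^{1/2}.\tag{7}
$$

Let $R=f_q-(Pf)_q$. This function is Lipschitz and $R(0)=0$. We claim that

$$
\int_0^\infty f_q'(t)R'(t)\,dt=0.\tag{8}
$$

The integrand is bounded and has compact support. We have $R'=0$ almost everywhere on $\{R=0\}$. The set $\{R\ne0\}$ is a countable union of disjoint open intervals, and by hypothesis $f_q'$ is constant on each. On a bounded one, $R$ vanishes at both ends, so its contribution is zero. On an unbounded one, the constant is zero. This proves (8).

By (8) and the Cauchy–Schwarz inequality, $\mathcal E(q)\le\|(Pf)_q'\|_{L^2}$. Write $q\circ\ell=(q_x\ell_x)_{x>1}$. For almost every $t$,
$$(Pf)_q'(t)=\mathbb E\{\ell_1f'_{q\circ\ell}(t\ell_1)\}.$$
Minkowski's inequality and a change of variable now give
$$\mathcal E(q)\le\mathbb E\{\ell_1^{1/2}\,\mathcal E(q\circ\ell)\}.$$
Iterating $k$ times and then applying (7),

$$
\mathcal E(q)\le C\,\mathbb E\Big\{\Big(\Lambda_k(1)\sum_{x>1}q_x\Lambda_k(x)\Big)^{1/2}\Big\}\le C\rho^k\sum_{x>1}q_x^{1/2}.
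$$

Hence $\mathcal E(q)=0$. So $f_q\equiv f_q(0)=0$ for every $q$, and $f\equiv0$ by continuity. ∎

### B.3 Cost perturbations without jumps

For a matrix $\delta$, define
$$H_\delta(\pi)=\sum_{x,a}\pi_x\,p(a|x,\pi)\,\delta(x,a).$$
This function is positively homogeneous, and $|H_\delta(\pi)|\le\|\delta\|_\infty|\pi|$. It equals $\langle\delta_a,\pi\rangle$ where the agent stops at once with $a$. This includes the interior of $S_a$, because the cost vectors are distinct. By the Markov property, every stopping time $\theta\le\tau(\pi)$ satisfies

$$
H_\delta(\pi)=\sum_{k\ge0}\mathbb E\{1_{\theta=k}\,H_\delta(\pi\circ\Lambda_k)\}.\tag{9}
$$

In particular $H_\delta=PH_\delta$ on $D$.

A *coordinate line* is the part in $\Omega$ of a line parallel to some $e_x$. Call it *regular* if the restriction of $H_\delta$ to it is continuous at each of its points in $S$. Let $Z$ be the linear space of normalized $\delta$ for which almost every coordinate line, in each direction, is regular.

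**Lemma 9.** *If $\delta\in Z$, then $H_\delta$ agrees almost everywhere with a Lipschitz function.*

*Proof.* Write $H=H_\delta$ and fix a direction $e_x$. Multiplication by $\Lambda_k$ maps lines in this direction to such lines, and preserves null sets of them. By Fubini's theorem, almost every line has the property that almost surely all its images are regular. Fix such a line, and a segment $Q$ on it from $\pi$ to $\pi+he_x$.

Put $\pi^{(i)}=\pi+(ih/m)e_x$ and $\theta_i=\min\{\tau(\pi^{(i-1)}),\tau(\pi^{(i)})\}\le\tau_Q$. By (9),

$$
H(\pi+he_x)-H(\pi)=\sum_{i=1}^m\sum_{k\ge0}\mathbb E\Big\{1_{\theta_i=k}\big(H(\pi^{(i)}\circ\Lambda_k)-H(\pi^{(i-1)}\circ\Lambda_k)\big)\Big\}.\tag{10}
$$

A line meets each $S_a$ in an interval. Call the endpoints in $\Omega$ of these intervals *breakpoints*. There are at most $2|\mathcal A|$ on a line, and they lie in $S$.

On $\{\theta_i=k\}$, one of the two beliefs in (10) lies in $S$. Suppose the closed segment between them contains no breakpoint. Then the agent stops at both with the same action, and the increment is at most $\|\delta\|_\infty(h/m)\Lambda_k(x)$ in absolute value. Since $\sum_k\mathbb E\{1_{\theta_i=k}\Lambda_k(x)\}=1$, these terms contribute at most $\|\delta\|_\infty h$.

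For each $k$, at most $4|\mathcal A|$ of the $m$ segments contain a breakpoint. Let $\omega_{k,m}$ be the sum of the absolute increments of $H$ over them. The remaining terms of (10) contribute at most $\sum_k\mathbb E\{1_{\tau_Q\ge k}\,\omega_{k,m}\}$. By regularity, $\omega_{k,m}\to0$ almost surely as $m\to\infty$. Also, with $\pi^+=\pi+he_x$, we have $\omega_{k,m}\le8|\mathcal A|\,\|\delta\|_\infty|\pi^+\circ\Lambda_k|$, and

$$
\sum_k\mathbb E\{1_{\tau_Q\ge k}|\pi^+\circ\Lambda_k|\}=\sum_{x'}\pi^+_{x'}(1+\mathbb E_{x'}\tau_Q)<\infty .
$$

By dominated convergence the remaining terms tend to zero.

So $H$ is $\|\delta\|_\infty$-Lipschitz on almost every coordinate line. Its distributional gradient is therefore bounded, which proves the lemma because $\Omega$ is convex. ∎

**Proposition 10.** *$\dim Z\le d$.*

*Proof.* Let $\delta\in Z$. Let $f$ be the Lipschitz version of $H_\delta$, extended to the closed orthant. It is positively homogeneous. By (A2), $f=\langle\delta_a,\cdot\rangle$ on all of $S_a$. By Fubini's theorem $Pf=PH_\delta$ almost everywhere. Since $D$ is open, continuity gives $f=Pf$ on the closure $\overline D$.

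If $S_a$ and $S_b$ share a facet, both $\delta_a-\delta_b$ and $s_a-s_b\neq0$ are orthogonal to it. Hence $\delta_a-\delta_b=k_{ab}(s_a-s_b)$ for a scalar $k_{ab}$. It suffices to show that the linear map $\delta\mapsto(k_{ab})\in\mathbb R^d$ is injective.

Suppose all $k_{ab}$ vanish. Take a point of the closed orthant outside $\overline D$, and an open ball $O$ around it with $O\cap\Omega\subset S$. Remove from $O\cap\Omega$ the linear spans of those intersections $S_a\cap S_b$ that have dimension at most $n-2$. What remains is connected and dense in $O\cap\Omega$. On it, all regions containing a given point have the same $\delta_a$, and this vector is locally constant. So $f$ is linear near the chosen point.

By Lemma 7(a), no unit vector lies in $\overline D$. Lemma 8 now shows that $f$ is linear. By (A2) all the $\delta_a$ are equal, and normalization gives $\delta=0$. ∎

### B.4 Proof of Theorem 1

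The true costs satisfy (3) by optimality. Let $s'\in\bigcap_M\mathcal F_M$ and $\delta=s'-s$. The function $V'(\pi)=\inf_kJ_k(\pi;s')$ is finite, homogeneous and concave on $\Omega$. So $f=V'-V$ is continuous.

By (3), $f=H_\delta$ on the rays through the $\pi^m$, which are dense. Hence $f=H_\delta$ at every continuity point of $H_\delta$. By Lemma 7(c), this is almost every point. It also includes the interior of each $S_a$, so by (A2) the equality holds on all of $S$.

On almost every coordinate line, $H_\delta=f$ almost everywhere. The one-sided limits of $H_\delta$ along such a line exist, so they equal $f$. The line is therefore regular. Thus $\delta\in Z$, and Proposition 10 proves parts 1 and 2.

The sets $\mathcal F_M$ are closed, convex, decreasing and contain $s$. If part 3 failed, they would all meet one sphere of positive radius around $s$. By compactness their intersection would meet it too, contradicting part 2. ∎

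### B.5 Proof of Theorem 2

Optimality gives $s^1\in\mathcal G_M$. Let $s'\in\bigcap_M\mathcal G_M$. Choose $\varepsilon\in(0,1]$ so small that $\tilde s=s^1+\varepsilon(s'-s^1)$ lies in the closure of $\{s^m\}$. By convexity, $\tilde s$ satisfies (4) for all $m$.

For the costs $\tilde s$, the strategy of environment $m$ is within $2\|s^m-\tilde s\|_\infty$ of optimal. So (4) shows that the strategy of environment 1 is optimal for $\tilde s$ at $\pi^0$.

Let $\tilde V$ be the value function for $\tilde s$. Let $\tilde J(\pi)\ge\tilde V(\pi)$ be the cost under $\tilde s$ of following the policy of environment 1 from $\pi$. Since $\pi^0\in D$,

$$
\tilde V(\pi^0)=|\pi^0|+P\tilde J(\pi^0)\ge|\pi^0|+P\tilde V(\pi^0)\ge\tilde V(\pi^0).
$$

So $\tilde J=\tilde V$ at almost every one-step posterior, and hence, by (A3), at a dense sequence of priors. For this sequence and the agent of environment 1, $\tilde s$ satisfies (3). Theorem 1 gives $\tilde s=s^1$, so $s'=s^1$. Convergence follows as in B.4. ∎

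## Appendix C. Proof of Theorem 3

### C.1 Reconstruction of costs

For $\zeta\in\{\alpha,\beta\}$, start the log-odds walk at $\zeta$. Stop it at the first time $t\ge1$ at which it is outside $(\alpha,\beta)$. Let $\Gamma^x_\zeta$ be its expected occupation measure in state $x$ before that time, including the unit mass at time $0$. These measures are finite.

By (A4), the walk almost surely never lands exactly on $\alpha$ or $\beta$. So $q_x$ is the probability of leaving upwards from $\alpha$, and $r_x$ is the probability of leaving downwards from $\beta$. Both are positive, since $W$ takes both signs.

Let $m_x$ be the image of $du_x$ under $z\mapsto\alpha+\beta-z$. We claim that

$$
m_x=r_x\Gamma^x_\alpha+q_x\Gamma^x_\beta.\tag{11}
$$

Consider the reflected walk $R_{t+1}=\min\{\beta,\max\{\alpha,R_t+W_{t+1}\}\}$. Write $\iota_y$ for the unit mass at $y$. One step of this chain adds $q_x(\iota_\beta-\iota_\alpha)$ to $\Gamma^x_\alpha$, and adds $r_x(\iota_\alpha-\iota_\beta)$ to $\Gamma^x_\beta$. So the right side of (11) is invariant.

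For $y\in(\alpha,\beta)$, the event $R_t\ge y$ is the event $R_{t-1}\ge y-W_t$. The latter is certain if $y-W_t<\alpha$, and impossible if $y-W_t>\beta$. Iterate backwards in time. From any initial law, $\mathbb P_x(R_t\ge y)$ converges to the probability that a walk from $y$ with steps $-W$ leaves $(\alpha,\beta)$ downwards. By reflection this probability is $u_x(\alpha+\beta-y)$.

Hence every finite invariant measure is a multiple of $m_x$. Both sides of (11) give mass $q_x>0$ to $\beta$, which proves the claim.

A path from $\zeta$ to $y$ has likelihood ratio $e^{y-\zeta}$, so $\Gamma^1_\zeta(dy)=e^{y-\zeta}\Gamma^0_\zeta(dy)$. Thus (11) becomes

$$
m_0=r_0\Gamma^0_\alpha+q_0\Gamma^0_\beta,\qquad e^{\alpha+\beta-y}\,m_1(dy)=e^\beta r_1\Gamma^0_\alpha(dy)+e^\alpha q_1\Gamma^0_\beta(dy).\tag{12}
$$

By continuity in (2), stopping and continuing cost the same at each threshold. Give the states weights $(1,e^\zeta)$. The weighted expected number of observations from $\zeta$ is then $I_\zeta=\int(1+e^y)\,\Gamma^0_\zeta(dy)$. The two indifference equations are

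$$
e^\alpha q_1L_1-q_0L_0=I_\alpha,\qquad r_0L_0-e^\beta r_1L_1=I_\beta.\tag{13}
$$

Eliminating each cost in turn and using (12),

$$
\Delta L_1=r_0I_\alpha+q_0I_\beta=\int(1+e^y)\,m_0(dy),
$$
$$
\Delta L_0=e^\beta r_1I_\alpha+e^\alpha q_1I_\beta=\int(1+e^y)e^{\alpha+\beta-y}\,m_1(dy).
$$

The right sides are positive, so $\Delta>0$. Substituting $y=\alpha+\beta-z$ gives (5). ∎

### C.2 Identifiability of the likelihood

The system (12) has determinant $\Delta$, so the data determine $\Gamma^0_\alpha$ and $\Gamma^0_\beta$. Translate them by $-\alpha$ and $-\beta$ to obtain measures $\varphi$ on $[0,w)$ and $\psi$ on $(-w,0]$. Each has a unit atom at $0$. In this subsection, products denote convolutions and $1$ denotes $\iota_0$.

Splitting the two exit distributions by side gives

$$
\varphi(1-F_0)=1-A_--A_+,\qquad \psi(1-F_0)=1-C_--C_+ .
$$

Here $A_-$, $A_+$, $C_-$, $C_+$ are carried by $(-\infty,0)$, $(w,\infty)$, $(-\infty,-w)$, $(0,\infty)$, respectively. Multiply the first equation by $\psi$ and the second by $\varphi$, and compare:

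$$
\psi(1-A_-)+\varphi C_-=\varphi(1-C_+)+\psi A_+ .
$$

The left side is carried by $(-\infty,0]$ and the right side by $[0,\infty)$. Each has a unit atom at $0$. Therefore

$$
\psi(1-A_-)+\varphi C_-=1=\varphi(1-C_+)+\psi A_+.\tag{14}
$$

Suppose a second agent, with law $F_0'$, has the same data. It has the same $\varphi$ and $\psi$. Put $\mu=F_0'-F_0$, $a_\pm=A'_\pm-A_\pm$ and $c_\pm=C'_\pm-C_\pm$. Then
$$\varphi\mu=a_-+a_+,\qquad\psi\mu=c_-+c_+.$$
Subtracting the two versions of (14) gives $\psi a_\pm=\varphi c_\pm$. Define

$$
k_+=a_+(1-C_+)+c_+A_+,\qquad k_-=c_-(1-A_-)+a_-C_- .
$$

These measures are carried by $(w,\infty)$ and $(-\infty,-w)$. From $\psi a_\pm=\varphi c_\pm$ and (14) we get $\varphi k_\pm=a_\pm$ and $\psi k_\pm=c_\pm$. So both $\varphi$ and $\psi$ annihilate $\mu-k_+-k_-$. By (14), $\mu=k_++k_-$.

Thus $F_0'=F_0$ on $[-w,w]$, and the same holds for $F_1(dy)=e^yF_0(dy)$.

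The two agents have the same $q_0$ and $q_1$, so $\int a_+(dy)=\int e^y\,a_+(dy)=0$. Both integrals are multiplicative under convolution, and $\varphi k_+=a_+$. Hence they vanish for $k_+$ too. So the upper tail masses agree in both states, and then so do the lower ones.

Finally, $(\tau,a_\tau)$ depends on a step outside $[-w,w]$ only through its sign. ∎

## Appendix D. Proof of Proposition 4

### D.1 One prior

Actions with $p(a|\cdot)=0$ can be given dominated costs, so assume $p>0$. Let $C(p')$ be the infimum of the mean stopping time under $\pi^0$ over randomized strategies that generate $p'$. Randomizing at time $0$ shows that $C$ is convex.

It is finite at every strictly positive stochastic matrix $p'$. Indeed, the confusion matrix $G$ of the maximum likelihood estimator tends to the identity as the sample size grows. For a large fixed sample size, $G^{-1}p'$ is therefore a stochastic matrix. Applying it to the estimate generates $p'$.

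So $C$ has a subgradient at $p$. Write it as $-\pi^0_xs(x,a)$. Then $p$ minimizes $C(p')+\sum_{x,a}\pi^0_x\,p'(a|x)s(x,a)$.

It remains to see that $C(p)$ is attained. Represent a strategy by its conditional probabilities, given the observations, of stopping at time $t$ with action $a$. Along a minimizing sequence, pass to a subsequence on which each of these countably many functions converges weak-\*. The stopping times have bounded means in every state, so no mass escapes to infinity. The limit strategy generates $p$, and by Fatou's lemma its mean stopping time is at most $C(p)$. ∎

### D.2 Three actions

We need a verification lemma for two states.

**Lemma 11.** *Let $\tilde V$ be the minimum of finitely many linear functions. Suppose the belief interval splits alternately into nondegenerate closed intervals $I_a$, one for each action, and open intervals, beginning and ending with a closed one. Suppose $\tilde V=\langle s_a,\cdot\rangle$ on $I_a$, and $\tilde V=|\pi|+P\tilde V<\min_a\langle s_a,\cdot\rangle$ on the open intervals. Then $\tilde V=V$, and the $I_a$ are the stopping regions.*

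*Proof.* By concavity, $\tilde V\le\langle s_a,\cdot\rangle$ everywhere. The concave function $|\pi|+P\tilde V$ is at least $\tilde V$ at both ends of each $I_a$. At an interior end there is equality, and at a vertex $P\tilde V=\tilde V$. Since $\tilde V$ is linear on $I_a$, the inequality holds throughout $I_a$. Thus $\tilde V$ solves (2).

Iterating (2) shows that $\tilde V$ is at most the cost of any strategy with finite mean stopping time. Equality holds for the strategy that stops on $\bigcup_aI_a$. ∎

The actions are $0$, $h$ and $1$. Let $(z_1,z_2,z_3,z_4)=(0,\frac14,4,\frac92)$. In log-odds, both agents will have the stopping regions
$$S_0=(-\infty,z_1],\qquad S_h=[z_2,z_3],\qquad S_1=[z_4,\infty).$$

Let $F_0$ be the mixture of the uniform laws on $[-2,-1]$ and $[4,\frac{17}4]$ for which $\int e^y\,F_0(dy)=1$. Let $F_1(dy)=e^yF_0(dy)$ and $p_x=F_x((0,\infty))$. An observation of agent $k=0$ is one draw from $F_x$. An observation of agent $k=1$ is one draw, together with a free second draw if the first is positive.

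From $(z_1,z_2)$, a negative draw leads to $S_0$ and a positive draw leads to $(z_3,z_4)$. From $(z_3,z_4)$, a negative draw leads to $S_h$. A positive draw leads so far into $S_1$ that one more draw cannot leave it. Hence, with these regions, the two agents have the same law of the stop action for every state and prior.

We now construct costs that make these regions optimal. Let $v_i=(e^{z_i},-1)$ and set

$$
s_0=0,\quad g_1=\lambda_1v_1,\quad s_h=g_1+\lambda_2v_2,\quad g_2=s_h+\lambda_3v_3,\quad s_1=g_2+\lambda_4v_4 .
$$

If all $\lambda_i>0$, the minimum $\tilde V$ of these five linear functions switches from each to the next exactly at $z_1,\dots,z_4$. The equation $\tilde V=|\pi|+P\tilde V$ holds on the two continuation intervals of agent $k$ if, for $x=0,1$,

$$
g_2(x)=1+(1-p_x)s_h(x)+p_xs_1(x),\qquad g_1(x)=1+(1-p_x)s_0(x)+p_x(g_2(x)-k).
$$

Equivalently,

$$
G_3\begin{pmatrix}\lambda_3\\ \lambda_4\end{pmatrix}=\begin{pmatrix}1\\1\end{pmatrix},\qquad
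G_1\begin{pmatrix}\lambda_1\\ \lambda_2\end{pmatrix}=\begin{pmatrix}1-kp_0+p_0\lambda_3e^{4}\\ 1-kp_1-p_1\lambda_3\end{pmatrix},\tag{15}
$$
where
$$G_i=\begin{pmatrix}(1-p_0)e^{z_i}&-p_0e^{z_{i+1}}\\-(1-p_1)&p_1\end{pmatrix}.$$

We have $p_1\ge e^4p_0$ and $e^{-2}(1-p_0)\le1-p_1\le e^{-1}(1-p_0)$. For $i=1,3$ it follows that
$$\det G_i\ge(1-p_0)p_1e^{z_i}(1-e^{-9/2})>0,$$
so $G_i^{-1}$ has positive entries. Thus $\lambda_3,\lambda_4>0$, and

$$
\lambda_3=\frac{p_1+p_0e^{9/2}}{\det G_3}\le\frac{1+e^{1/2}}{(e^4-1)(1-e^{-9/2})}<0.06,\qquad 1-p_1\ge e^{-2}(1-e^{-4})>0.13 .
$$

So the second right side in (15) is positive for both values of $k$, and $\lambda_1,\lambda_2>0$. Lemma 11 applies to both agents.

The nonzero vector $s_1-s_h$ does not depend on $k$. The vector $s_h-s_0=\lambda_1v_1+\lambda_2v_2$ does, since $v_1$ and $v_2$ are linearly independent. Normalization preserves these differences, so the normalized costs are not proportional. ∎

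## Appendix E. Proofs of Theorems 5 and 6

### E.1 Proof of Theorem 5

The chords in Protocol 2 are the normalized coordinate lines. Since $d=0$, almost every chord avoids all intersections $S_a\cap S_b$. Since $S_a$ is convex with nonempty interior, almost every chord meets it either not at all or in a nondegenerate interval. We consider only such chords.

Fix the random choices in steps 1 and 2 of a probe with $\pi\in S_a$, and let $m\to\infty$. If $S_a$ extends to the chosen end of the chord, the probe is always void. Otherwise $\hat\pi$ converges from outside $S_a$ to the endpoint $\zeta$ of $S_a$ on that side. By Lemma 7(c), the conditional mean of $\xi$ converges to a limit $\xi^*$, and

$$
\langle\xi^*,\delta\rangle=\langle\delta_a,\zeta\rangle-\lim_mH_\delta(\hat\pi).
$$

Put $\xi^*=0$ for probes that are always void. Every $\xi$ is normalized, so $\Sigma=\mathbb E\{\xi^*\otimes\xi^*\}$ acts on the normalized matrices. In this subsection $\mathbb E$ refers to the randomness of the probes.

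Suppose $\delta$ is normalized and $\langle\xi^*,\delta\rangle=0$ almost surely. Then, on almost every chord, $H_\delta$ has no jump at any endpoint of a stopping interval. So $\delta\in Z$, and $\delta=0$ by Proposition 10. Hence $\Sigma$ is invertible.

Let $\hat\Sigma=m^{-1}\sum_j\bar\xi_j'\otimes\bar\xi_j$. Its summands are bounded and i.i.d. The two averages in a probe are independent given $(a,\hat\pi)$, so $\mathbb E\hat\Sigma\to\Sigma$. By Chebyshev's inequality, $\hat\Sigma\to\Sigma$ in probability. When $\hat\Sigma$ is invertible, (6) gives

$$
\hat s-s=-\hat\Sigma^{-1}\,\frac1m\sum_{j=1}^m\bar\xi'_j\big(\langle\bar\xi_j,s\rangle-\bar\tau_j\big).\tag{16}
$$

In a probe that is not void, $\hat\pi$ is within $2^{1-m}$ of a point of $S_a$ in the $\ell^1$ norm. By Lemma 7(d),

$$
\mathbb E\{\langle\xi,s\rangle-\tau\mid a,\hat\pi\}=\langle s_a,\hat\pi\rangle-V(\hat\pi)=O(2^{-m/2}),
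$$

and the conditional variance is bounded uniformly. So each summand in (16) has mean $O(2^{-m/2})$ and second moment $O(1/m)$. Their average has second moment $O(1/m^2)$. Since $N\le4m^2$, the theorem follows. ∎

### E.2 Proof of Theorem 6

*Upper bound.* Let $b=\log K$. Lemma 7(a) gives $-b\le\alpha<\beta\le b$, and (5) gives $\Delta\ge1/K$. Since $I_\zeta\ge1+e^\zeta$, equation (13) gives

$$
\frac{e^\alpha}{1+e^\alpha}\,q_1\ge\frac1K,\qquad\frac{1}{1+e^\beta}\,r_0\ge\frac1K .
$$

So action $1$ has probability zero for $z\le\alpha$, and probability at least $1/K$ for $z>\alpha$. Therefore $\lceil K\log(1/\eta')\rceil$ trials decide whether $z>\alpha$, with error probability at most $\eta'$. The same holds for action $0$ and the question whether $z<\beta$.

Let $h=\min\{\varepsilon,(\varepsilon/\kappa)^{1/\gamma},1/(3K)\}$. Bisection on $[-b,b]$ takes $O(\log(1/\varepsilon))$ such tests. With probability at least $1-\eta/2$, it finds
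$$\hat\alpha\in(\alpha,\alpha+h],\qquad\hat\beta\in[\beta-h,\beta),$$
using $O(\varepsilon^{-2}\log(1/\eta))$ trials.

On $(\alpha,\beta)$ we have $u_x(z)=\mathbb E_xu_x(z+W)$. So for $\alpha<z<z'<\beta$,

$$
u_x(z')-u_x(z)=\int F_x([y-z',y-z])\,du_x(y)\le\kappa(z'-z)^\gamma .
$$

Hence $u_x(\hat\alpha)$ and $1-u_x(\hat\beta)$ are within $\varepsilon$ of $q_x$ and $r_x$. Integration by parts gives

$$
\int e^z\,du_1=e^b-\int_{-b}^be^zu_1(z)\,dz,\qquad\int e^{-z}\,du_0=e^{-b}+\int_{-b}^be^{-z}u_0(z)\,dz .
$$

In a trial at $z\in[-b,b]$, divide the indicator of "state $x$ and action $1$" by the prior probability of $x$. This variable has mean $u_x(z)$ and is at most $1+K$. Run trials at $\hat\alpha$, at $\hat\beta$, and at uniformly random $z\in[-b,b]$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\eta))$ trials estimate the four boundary values and the two integrals within $O(\varepsilon)$, with probability at least $1-\eta/2$.

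All terms of (5) are bounded and $\Delta\ge1/K$. So substituting the estimates gives the costs within $O(\varepsilon)$. Rescaling $\varepsilon$ proves part 1.

*Lower bound.* For $\theta\in[0,1]$, let the observation $W$ have modulus $r\in[1,2]$ with density $f_\theta(r)=1+\theta(r-\frac32)$ in both states. Given $r$, let its sign favor the wrong state with probability $1/(1+e^r)$. Then $W$ is its own log-likelihood ratio. The probability of a wrong sign,

$$
e_\theta=\int_1^2\frac{f_\theta(r)}{1+e^r}\,dr\le\frac1{1+e},
$$

is affine in $\theta$ with nonzero slope. Let $\pi^*=1/(1+e^{1/2})$ and
$$L_0=L_1=L(\theta)=\frac1{\pi^*-e_\theta}<10 .$$

Apply Lemma 11 to $\tilde V(\pi)=L(\theta)\min\{\pi_0,\pi_1,\pi^*|\pi|\}$. From log-odds in $(-\frac12,\frac12)$, one observation leaves this interval on the side of its sign, and $1+L(\theta)e_\theta=L(\theta)\pi^*$. So every agent in the family has thresholds $\pm\frac12$, takes at most one observation per trial, and satisfies (F1).

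Since $|L'(\theta)|$ is bounded below, there are $\theta,\theta'$ with $|\theta-\theta'|=O(\varepsilon)$ and $|L(\theta)-L(\theta')|>2\varepsilon$. The two agents use the same policy, and $f_\theta\ge\frac12$. So, under any prior, the Kullback–Leibler divergence between the complete records of one trial is $O(\varepsilon^2)$. By the chain rule it is $O(N\varepsilon^2)$ for $N$ adaptively chosen trials.

A learner with the stated guarantee distinguishes $\theta$ from $\theta'$ with both error probabilities at most $\eta$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle and Huber, 1979). Hence $N\ge c'\varepsilon^{-2}\log(1/(4\eta))$, which proves part 2 because $\eta<1/8$. ∎
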